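# Seed Selection without Sampling: Deterministic Quasi-Polynomial Algorithms for Weighted Cascade and Other Normalized Triggering Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for min-cost seed selection estimate influence by sampling, so their output may miss the required spread. We ask whether the estimates can be made certain. For triggering models given explicitly as mixtures of product distributions, we deterministically construct a replacement for the random reverse reachable sets. It estimates the spread of every seed set within additive error $\epsilon$. The running time is $\exp(\log^{O(1)}(N\Lambda/\epsilon))$, where $N$ is the input length and $\Lambda$ is the largest total weight of the walks of length less than $n$ from one of the $n$ nodes. This is quasi-polynomial for *normalized* models, in which every triggering set has expected size at most one. These include the weighted cascade model on every directed graph. For normalized models and inverse-polynomial accuracy, we obtain an estimator that never overestimates and logarithmic approximations for min-cost seed selection that never fail, all in quasi-polynomial time. We do not obtain polynomial time, and $\Lambda$ can be exponential in unrestricted networks.

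## I. Introduction

A company that advertises through an Online Social Network (OSN) often has a target audience size and wants to reach it cheaply. The Min-Cost Seed Selection (MCSS) problem asks for a cheapest seed set $S$ whose expected influence spread $f(S)$ is at least a threshold $\eta$. Since computing $f$ is #P-hard [5], the algorithms for general networks [1], [3], [4] work with estimates of $f$.

Han et al. [1] gave polynomial-time bi-criteria algorithms for MCSS based on random Reverse Reachable (RR) sets. In comparing them with the work of Goyal et al. [3], they noted that the earlier guarantee needs an estimator that *never overestimates* $f$. They argued that this would take infinitely many simulations, and they doubted that it could be implemented in polynomial time.

For an estimator that only sees samples, the objection is correct. Consider a single edge with an unknown probability in $(0,1)$. Every finite sequence of observations is possible whatever that probability is. So such an estimator can never report a spread above 1 for the tail of the edge, even when the spread is almost 2. In MCSS, however, the probabilities are part of the input. This raises our question: *can accurate lower bounds on influence be computed from the model with certainty, so that a seed set is known to meet its target?*

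The main difficulty already appears in the model used for the experiments in [1]. This is the weighted cascade model [2], where an edge into $v$ has probability $1/d_{in}(v)$. A reverse search finds one in-neighbor per node on average, so it behaves like a critical branching process. It can run for polynomially many steps, which rules out truncation at logarithmic depth. Its branches also meet, and each meeting changes which later branches exist.

We show that these meetings can be resolved in logarithmically many rounds, each simple enough to derandomize. For explicit triggering models (Sec. II-A), our contributions are:

1. We construct, in deterministic time $\exp(\log^{O(1)}(N\Lambda/\epsilon))$, one list of node sets that estimates $f(S)$ within $\epsilon$ for all $S$ simultaneously. Here $\Lambda$ is the walk weight of the model. It is at most $n$ for normalized models, including weighted cascade.
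2. We derive an estimator with $(1-\beta)f(S)\le\hat f(S)\le f(S)$ for every nonempty $S$.
3. For general costs, we find a set with spread at least $(1-\alpha)\eta$ and cost at most $1+\ln\frac1\alpha+\xi$ times the optimum. For uniform costs, we find a set with spread at least $\eta$ and size at most $\lceil\ln\frac{n\eta}{n-\eta}\rceil|S_{opt}|+2$. Both algorithms are deterministic.

The algorithms in items 2 and 3 take quasi-polynomial time when $\Lambda$, $1/\beta$, $1/\alpha$, $1/\xi$ and $1/(n-\eta)$ are at most quasi-polynomial in $N$.

Sec. II sets up the problem. Sec. III constructs the deterministic RR-sets, and Sec. IV applies them to MCSS. Sec. V reviews related work and Sec. VI concludes. Two proofs are deferred to the Appendix.

## II. Preliminaries

### A. Model and Problem Definition

Let $V=\{1,\dots,n\}$ with $n\ge2$. In the triggering model [2], each node $u$ independently draws a triggering set $I(u)\subseteq V\setminus\{u\}$ from a distribution $\mathcal I(u)$. A walk $\pi=(u_0,\dots,u_k)$ of length $k\ge0$ is *live* if $u_i\in I(u_{i-1})$ for all $i$. Walks therefore run against the direction of influence.

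A seed set $S$ activates $v$ if some live walk from $v$ ends in $S$. Let $f_v(S)$ be the probability of this event, and let $f(S)=\sum_v f_v(S)$. Note that $f(S)\ge1$ for nonempty $S$.

We call the model *explicit* if each $\mathcal I(u)$ is given as a mixture of product distributions. That is, component $i$ is chosen with probability $\rho_{u,i}$, and then each node $j$ is included independently with probability $p_{u,i,j}$. This covers the Independent Cascade (IC) model, the Linear Threshold (LT) model, and distributions given by a table. All input numbers are rational, and $N\ge n$ is the total input length.

**Definition 1 (MCSS).** Given positive node costs $C$ and $\eta\in[1,n)$, find a set $S_{opt}$ of minimum total cost with $f(S_{opt})\ge\eta$.

Let $P(u,j)=\mathbb P\{j\in I(u)\}$. The *weight* of a walk is $w(\pi)=\prod_iP(u_{i-1},u_i)$. A simple path is live with probability $w(\pi)$. We say that $\pi$ *avoids* $Z$ if $u_1,\dots,u_k\notin Z$, so its first node is exempt.

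**Definition 2.** For $0\le t\le n-1$, let $\phi_Z(u,t)$ be the total weight of the walks from $u$ that avoid $Z$ and have length at most $n-1-t$. The *walk weight* of the model is
$$\Lambda=\max_v\phi_\emptyset(v,0)=\Big\|\sum_{k<n}P^k\Big\|_\infty .$$

The value $\Lambda$ is computable in polynomial time. The model is *normalized* if $\mathbb E|I(u)|\le1$ for all $u$. Then $P$ has row sums at most 1, so $\Lambda\le n$. More generally:

**Lemma 1.** If the maximum row sum, the maximum column sum, or the spectral norm of $P$ is at most $1+\kappa$, where $\kappa\ge0$, then $\Lambda\le n^2e^{\kappa n}$.

*Proof.* Each of these norms is submultiplicative and bounds every entry. Hence all entries of $P^k$ are at most $e^{\kappa n}$ for $k<n$. ∎

Thus $\Lambda$ is quasi-polynomial whenever one of these norms is at most $1+(\log n)^{O(1)}/n$.

### B. The Greedy Algorithm for Submodular Set Cover

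Let $g$ be monotone and submodular with $g(\emptyset)=0$. The algorithm $\mathsf{Greedy}(g,\theta_1,\theta_2)$ starts from $S=\emptyset$. While $g(S)<\theta_2$, it adds a node $u$ maximizing $(\min\{g(S\cup\{u\}),\theta_1\}-g(S))/C(u)$.

**Fact 1 ([3]).** If $0<\theta_2<\theta_1\le g(S^*)$, the output costs at most $\big(1+\ln\frac{\theta_1}{\theta_1-\theta_2}\big)C(S^*)$.

### C. RR-Sets and Limited Independence

The RR-set of $v$ consists of the endpoints of the live walks from $v$ [6], [7]. It meets $S$ with probability $f_v(S)$. For any list $\mathcal R$ of nonempty node sets, define
$$\bar f(\mathcal R,S)=n\cdot|\{R\in\mathcal R:R\cap S\ne\emptyset\}|/|\mathcal R| .$$
This function of $S$ is monotone and submodular, and $\bar f(\mathcal R,V)=n$.

Our circuits use NOT gates and unbounded fan-in AND and OR gates.

**Fact 2 (Braverman [8]).** For every $h$ there is a constant $c_h$ with the following property. If $k\ge(\log_2(m/\gamma))^{c_h}$, then any circuit of size $m$ and depth $h$ has acceptance probabilities within $\gamma$ of each other under uniform bits and under $k$-wise independent unbiased bits.

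Evaluating a random polynomial of degree less than $k$ over a binary field produces $r$ such bits from $O(k\log r)$ uniform bits.

## III. Deterministic RR-Sets

Throughout this section, $\ell=\log_2(N\Lambda/\epsilon)$.

**Theorem 1.** Given an explicit triggering model and $\epsilon\in(0,1)$, a deterministic algorithm computes in time $\exp(\ell^{O(1)})$ equally long lists $\mathcal R_v$, $v\in V$, with the following properties. Every set in $\mathcal R_v$ contains $v$. For all $S\subseteq V$, the fraction of sets in $\mathcal R_v$ that meet $S$ is within $\epsilon/n$ of $f_v(S)$. Consequently, their concatenation $\mathcal R$ satisfies
$$|\bar f(\mathcal R,S)-f(S)|\le\epsilon\qquad\text{for all }S\subseteq V. \tag{1}$$

We first describe a randomized procedure that performs part of a reverse search. We then show that it shrinks a potential by a constant factor, and finally we remove its randomness.

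### A. The Explore Procedure

A *state* is a triple $\sigma=(K,A,d)$ with $A\subseteq K\subseteq V$ and $d:A\to\{0,\dots,|K|-1\}$. The nodes of $K$ have been reached, and those of $A$ still have to be expanded.

Given triggering sets $I$, let $R_I(\sigma)$ be $K$ together with the endpoints of the live walks that start in $A$ and avoid $K$. Define
$$g_S(\sigma)=\mathbb P_I\{R_I(\sigma)\cap S\neq\emptyset\},\qquad \Phi(\sigma)=\sum_{a\in A}\phi_K(a,d(a)).$$
The initial state $\sigma_v$ has $K=A=\{v\}$ and $d(v)=0$. It satisfies $g_S(\sigma_v)=f_v(S)$ and $\Phi(\sigma_v)\le\Lambda$. Every state satisfies $|A|\le\Phi(\sigma)\le n\Lambda$.

The *free forest* $F$ of $\sigma$ continues the search without remembering which new nodes it has seen. Its vertices, called *particles*, have a label $\mathrm{lab}(x)\in V$ and a time $t(x)$.

- Each $a\in A$ gives a root with label $a$ and time $d(a)$.
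- Each particle $x$ draws its own independent sample $I_x$ from $\mathcal I(\mathrm{lab}(x))$.
- If $t(x)<n-1$, then $x$ has one child of time $t(x)+1$ for each label in $I_x\setminus K$.

Thus $\mathbb E|F|=\Phi(\sigma)$. A particle counts as its own ancestor and descendant unless we say "strict".

A particle $y$ *blocks* $x$ if $y\ne x$, $\mathrm{lab}(y)=\mathrm{lab}(x)$ and $t(y)\le t(x)$. Let $F'\subseteq F$ be closed under taking ancestors. A particle $x\in F'$ is *clean in $F'$* if no ancestor of $x$ is blocked by a particle of $F'$. "Clean" and "unclean" without qualification refer to $F$.

An ordinary search discards a particle only when its label has really been expanded before, which is a recursive condition. Cleanliness involves no recursion. The price is that a particle may be blocked by one that an ordinary search would never have created. Such particles are postponed to the next round.

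> **Algorithm 1: $\mathsf{Explore}(K,A,d)$**
> 1. Draw the free forest $F$ and, independently, a uniformly random set $W\subseteq V$.
> 2. Let $X$ be the set of unclean particles with a clean parent. *Freeze* those whose label is in $W$.
> 3. Let $H$ be $F$ without the strict descendants of frozen particles. Let $D$ be the set of unfrozen particles that are clean in $H$.
> 4. Let $K'$ be $K$ together with the labels of the children of $D$. Let $A'=K'\setminus(K\cup\mathrm{lab}(D))$.
> 5. For $u\in A'$, let $d'(u)$ be the largest time of a child of $D$ with label $u$. Return $\sigma'=(K',A',d')$.

Three properties follow from the definitions.

- **(P1)** Roots are never blocked. So each unclean particle has exactly one ancestor in $X$.
- **(P2)** $D$ contains all clean particles and is closed under taking ancestors. Its particles have distinct labels, all in $K'$.
- **(P3)** Given $W$, whether a particle of time $t$ is clean, in $X$, frozen, in $H$, or in $D$ depends only on the particles of time at most $t$.

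**Lemma 2.** The output $\sigma'$ is a state, and $\mathbb E\,g_S(\sigma')=g_S(\sigma)$ for all $S$.

*Proof.* Let $z$ be a particle of $D$, or a child of $D$ with label in $A'$. The labels on its lineage are distinct and lie in $K'$, and only the root's label lies in $K$. The root has time at most $|K|-1$, so $t(z)\le|K'|-1$. Hence $\sigma'$ is a state. Moreover, if some particle of $D$ has time $n-1$, then $K'=V$.

Set $I^*(\mathrm{lab}(x))=I_x$ for $x\in D$, and draw $I^*(u)$ afresh for all other nodes. Reveal $W$ first and then the samples $I_x$ in order of time. By (P3), the decision to use $I_x$ is made before $I_x$ is revealed. By (P2), each node receives only one sample. Therefore $I^*$ has the law of $I$.

The set $R_{I^*}(\sigma')$ depends on $I^*$ only at nodes outside $\mathrm{lab}(D)$, whose samples are independent of $\sigma'$. It now suffices to show that $R_{I^*}(\sigma)=R_{I^*}(\sigma')$.

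Every node of $K'\setminus K$ ends a live walk from $A$ that avoids $K$, namely a lineage through $D$. A live walk from $A'$ that avoids $K'$ extends such a walk. This proves $R_{I^*}(\sigma')\subseteq R_{I^*}(\sigma)$.

For the converse we may assume $K'\neq V$. Then $I^*(u)\subseteq K'$ for every $u\in\mathrm{lab}(D)$. Take a live walk from $A$ that avoids $K$ and ends outside $K'$, and let $b$ be its last node in $K'$. Then $b\notin\mathrm{lab}(D)$. Since $A\subseteq\mathrm{lab}(D)$, the node $b$ is not the first node of the walk, so $b\notin K$. Hence $b\in A'$, and the rest of the walk puts its endpoint in $R_{I^*}(\sigma')$. ∎

### B. The Progress of One Round

The idea is that each postponed node is visited by at least two particles. Both of them contribute descendants to $\Phi(\sigma)$, but only one copy of the node contributes to $\Phi(\sigma')$. To avoid counting a descendant twice, we use a last-exit decomposition.

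Identify a particle with the sequence of labels on its lineage. Write $\phi_Z(x)=\phi_Z(\mathrm{lab}(x),t(x))$, and let $F_x$ be $F$ without the strict descendants of $x$. Given $F_x$ and $W$, the subtree of a particle $x$ is generated by fresh samples. This gives the following property.

- **(P4)** Let $Z\supseteq K$ be determined by $F_x$. Given $F_x$ and $W$, the expected number of descendants of $x$ whose lineage from $x$ avoids $Z$ is $\phi_Z(x)$.

For $F'\subseteq F$ closed under taking ancestors, let $K(F')$ be $K$ together with the labels of the particles of $F'$ whose parent is clean in $F'$. Put $K_x=K(F_x)$.

**Lemma 3.** If $x$ is unclean and $z$ is a descendant of $x$, then $K(F)\subseteq K_x$ and $K_z\subseteq K_x$.

*Proof.* Let $F'$ be $F$ or $F_z$. It contains all particles of time at most $t(x)$, so $x$ is unclean in $F'$. A particle that is clean in $F'$ is therefore not a descendant of $x$. So it and its children belong to $F_x$. Since $F_x\subseteq F'$, it is also clean in $F_x$. ∎

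Call a particle $x$ *marked* if it is unclean and $\mathrm{lab}(x)\in K_x$. This property is determined by $F_x$.

**Lemma 4.** $\mathbb E\sum_{x\text{ marked}}\phi_{K_x}(x)\le\Phi(\sigma)$.

*Proof.* By (P4), the left side is the expected number of pairs $(x,z)$ such that $x$ is marked, $z$ is a descendant of $x$, and the lineage from $x$ to $z$ avoids $K_x$.

Suppose that $(x_1,z)$ and $(x_2,z)$ are both such pairs, with $x_1$ a strict ancestor of $x_2$. Lemma 3 gives $\mathrm{lab}(x_2)\in K_{x_2}\subseteq K_{x_1}$, so the lineage from $x_1$ to $z$ does not avoid $K_{x_1}$. This is a contradiction. Hence each $z$ is in at most one pair, and there are at most $|F|$ pairs. ∎

Lemma 4 concerns the sets $K_x$, whereas the new potential is defined through $K'$. The random freezing connects the two.

**Lemma 5.** Fix $F$, an unclean particle $y$, and a node $b\in K_y\setminus K$. Then $\mathbb P_W\{\mathrm{lab}(y)\in W\text{ and }b\in K'\}\ge1/8$.

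*Proof.* The node $b$ labels a child of some particle $z$ that is clean in $F_y$. If $z$ is clean in $F$, then $z\in D$ for every $W$, and the probability is $1/2$.

Otherwise, let $x_1$ and $x_2$ be the ancestors in $X$ of $z$ and $y$, respectively. The particle $x_1$ is blocked in $F$ but not in $F_y$, so a strict descendant of $y$ blocks it. Hence $t(x_1)>t(y)\ge t(x_2)$. Both $y$ and $x_2$ belong to $F_y$, so neither blocks $x_1$. It follows that
$$\mathrm{lab}(x_1)\notin\{\mathrm{lab}(y),\mathrm{lab}(x_2)\}.$$

With probability at least $1/8$, the set $W$ contains $\mathrm{lab}(y)$ and $\mathrm{lab}(x_2)$ but not $\mathrm{lab}(x_1)$. In that case $x_2$ is frozen, so $H\subseteq F_y$. Also $x_1$ is not frozen, so $z$ is an unfrozen particle of $H$. Being clean in $F_y$, it is clean in $H$. Thus $z\in D$ and $b\in K'$. ∎

**Theorem 2.** For every state $\sigma$, we have $\mathbb E\,\Phi(\sigma')\le\frac{15}{16}\Phi(\sigma)$.

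*Proof.* Write $\Phi=\Phi(\sigma)$. Let $U$ be the set of nodes that label a particle of $X$ but no clean particle. For each $u\in U$, choose a particle $x_u\in X$ with label $u$ and a particle $y_u$ that blocks it. These choices depend only on $F$. Put $t_u=t(x_u)$ and $Z_u=K_{x_u}\cup K_{y_u}$.

Call a particle *late* if it is not in $D$, its parent is in $D$, and its ancestor in $X$ is not frozen.

Each $u\in A'$ labels a child $z$ of $D$ with $z\notin D$. By (P2), $z$ is unclean. If $z$ is not late, then its ancestor in $X$ is frozen and must be $z$ itself. In that case $u\in U\cap W$. Since the parent of $x_u$ lies in $D$, we then have $d'(u)\ge t_u$. If $z$ is late, we use $d'(u)\ge t(z)$. Therefore
$$\Phi(\sigma')\le\sum_{z\text{ late}}\phi_K(z)+\sum_{u\in U\cap W}\phi_{K'}(u,t_u). \tag{2}$$

*The first sum.* No late particle is a strict ancestor of another. By (P3) and (P4), the sum has the same expectation as the number of descendants of late particles. Each of these descends from an unfrozen particle of $X$. Given $F$, each particle of $X$ is unfrozen with probability $1/2$. So the expectation is at most $\frac12\mathbb E|F|=\frac12\Phi$.

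*The second sum.* Fix $F$, a node $u\in U$, and a walk $\pi$ from $u$ that avoids $K$. The event that $u\in W$ and $\pi$ avoids $K'$ has probability at most $1/2$. If $\pi$ does not avoid $Z_u$, then Lemma 5, applied to $x_u$ or $y_u$, lowers this bound to $3/8$. Summing over $\pi$ gives
$$\mathbb E_W\big[\mathbf 1_{u\in W}\,\phi_{K'}(u,t_u)\big]\le\tfrac38\phi_K(u,t_u)+\tfrac18\phi_{Z_u}(u,t_u). \tag{3}$$

By (P1), (P3) and (P4),
$$\mathbb E\sum_{u\in U}\phi_K(u,t_u)\le\mathbb E\sum_{x\in X}\phi_K(x)\le\mathbb E|F|=\Phi .$$

Next, $x_u$ and $y_u$ are unclean by the definition of $U$. Since $u\in K(F)$, Lemma 3 shows that both are marked. As $t(y_u)\le t_u$, we have
$$2\phi_{Z_u}(u,t_u)\le\phi_{K_{x_u}}(x_u)+\phi_{K_{y_u}}(y_u).$$
The $2|U|$ chosen particles are distinct, so Lemma 4 gives $\mathbb E\sum_{u\in U}\phi_{Z_u}(u,t_u)\le\frac12\Phi$.

Substituting these bounds into (2) and (3) yields $\mathbb E\,\Phi(\sigma')\le(\frac12+\frac38+\frac1{16})\Phi$. ∎

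### C. The DRR Algorithm

Set
$$J=16\left\lceil\log_2\frac{2n\Lambda}{\epsilon}\right\rceil,\qquad\gamma=\frac{\epsilon}{100\,n\,(n\Lambda+J)} .$$
Both $J$ and $\log(1/\gamma)$ are $O(\ell)$.

A lineage of the free forest may have polynomial length. Nevertheless, the forest can be generated so that each particle depends on few random bits. Once this is done, $\mathsf{Explore}$ is a constant-depth computation. The next lemma, proved in the Appendix, makes this precise.

**Lemma 6.** There is an $r=2^{O(\ell)}$ such that every state $\sigma$ has a map $G_\sigma$ from $\{0,1\}^r$ to states $(K',A',d')$, computable in time $2^{O(\ell^2)}$, with two properties.

1. On a uniform input, its output is within total variation distance $2\gamma$ of $\mathsf{Explore}(\sigma)$.
2. For all $u$ and $t$, the predicates "$u\in K'$" and "$u\in A'$ and $d'(u)=t$" have circuits of size $2^{O(\ell^3)}$ and absolute constant depth.

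By Fact 2, some $k=\ell^{O(1)}$ suffices to fool, with error $\gamma$, all the circuits in the proof of Lemma 7 below. Let $\Omega$ be a list of $2^{\ell^{O(1)}}$ strings in $\{0,1\}^r$ whose uniform distribution is $k$-wise independent and unbiased.

> **Algorithm 2: Deterministic RR-Sets ($\mathsf{DRR}$)**
>
> For each $v\in V$:
> 1. Start with the list containing only $\sigma_v$.
> 2. Repeat $J$ times: replace every state $\sigma$ in the list by the states $G_\sigma(\omega)$, $\omega\in\Omega$, keeping repetitions.
> 3. Let $\mathcal R_v$ list the reached set $K$ of each final state.

**Lemma 7.** Let $\tilde\sigma=G_\sigma(\omega)$ for a uniform $\omega\in\Omega$. For all $S$,
$$|\mathbb E\,g_S(\tilde\sigma)-g_S(\sigma)|\le4\gamma,\qquad\mathbb E\,\Phi(\tilde\sigma)\le\tfrac{15}{16}\Phi(\sigma)+3\gamma n\Lambda .$$

*Proof.* Let $\sigma'=\mathsf{Explore}(\sigma)$. Suppose that a Boolean test $\psi$ on states is a constant-depth formula of size $2^{O(\ell)}$ in the predicates of Lemma 6. Then Lemma 6 and Fact 2 give
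$$|\mathbb E\psi(\tilde\sigma)-\mathbb E\psi(\sigma')|\le3\gamma. \tag{4}$$

For a walk $\pi=(u_0,\dots,u_j)$ with $j<n$, let $\psi_\pi$ test that $u_0\in A'$, that $d'(u_0)\le n-1-j$, and that $\pi$ avoids $K'$. Then $\Phi=\sum_\pi w(\pi)\psi_\pi$ and $\sum_\pi w(\pi)\le n\Lambda$. The second claim follows from (4) and Theorem 2.

For fixed triggering sets $I$, let $\psi_I$ test that $R_I(\cdot)$ meets $S$. It holds exactly when $K'$ meets $S$, or some live simple path that ends in $S$ starts in $A'$ and avoids $K'$. The expected number of live simple paths is at most $n\Lambda$. So, with probability at least $1-\gamma$ over $I$, there are at most $n\Lambda/\gamma=2^{O(\ell)}$ of them, and (4) applies to $\psi_I$. Since $g_S=\mathbb E_I\psi_I$, averaging over $I$ and using Lemma 2 proves the first claim. ∎

*Proof of Theorem 1.* Let $\tau=(K,A,d)$ be a uniformly chosen final state for the root $v$. Applying Lemma 7 in each of the $J$ rounds gives
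$$|\mathbb E\,g_S(\tau)-f_v(S)|\le4\gamma J,\qquad\mathbb E\,\Phi(\tau)\le(15/16)^J\Lambda+48\gamma n\Lambda .$$
If $A=\emptyset$, then $g_S(\tau)=\mathbf 1\{K\cap S\ne\emptyset\}$. Also $\mathbb P\{A\neq\emptyset\}\le\mathbb E\,\Phi(\tau)$. Hence
$$|\mathbb P\{K\cap S\ne\emptyset\}-f_v(S)|\le4\gamma J+48\gamma n\Lambda+\frac{\epsilon}{2n}\le\frac\epsilon n .$$
The lists do not depend on $S$, so this holds for all $S$ at once. Summing over $v$ proves (1). Each list has $|\Omega|^J=\exp(\ell^{O(1)})$ entries, which also gives the running time. ∎

## IV. Deterministic Algorithms for Seed Selection

All results in this section assume an explicit triggering model with walk weight $\Lambda$. We write $g=\bar f(\mathcal R,\cdot)$ for the estimate produced by $\mathsf{DRR}$. The greedy algorithms below take time polynomial in $N$ and $|\mathcal R|$.

### A. An Estimator That Never Overestimates

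**Theorem 3.** For any $\beta\in(0,1)$, one can deterministically build an estimator $\hat f$ with $(1-\beta)f(S)\le\hat f(S)\le f(S)$ for all nonempty $S$. Building it and evaluating it take time $\exp(\log^{O(1)}(N\Lambda/\beta))$.

*Proof.* Take $\epsilon=\beta/2$ and $\hat f=g-\epsilon$. By (1), $f-\beta\le\hat f\le f$. Now use $f(S)\ge1$. ∎

### B. General Costs

**Theorem 4.** For any $\alpha,\xi\in(0,1)$, a deterministic algorithm finds $S$ with
$$f(S)\ge(1-\alpha)\eta\quad\text{and}\quad C(S)\le\Big(1+\ln\frac1\alpha+\xi\Big)C(S_{opt})$$
in time $\exp(\log^{O(1)}(N\Lambda/(\alpha\xi)))$.

*Proof.* Take $\epsilon=\alpha\xi/4$ and run $\mathsf{Greedy}(g,\theta_1,\theta_2)$ with $\theta_1=\eta-\epsilon$ and $\theta_2=(1-\alpha)\eta+\epsilon$. By (1), the output has the required spread, and $g(S_{opt})\ge\theta_1$. Since $\eta\ge1$, we have $\theta_1-\theta_2\ge\alpha\eta(1-\xi/2)$. Fact 1 and the inequality $-\ln(1-\xi/2)\le\xi$ complete the proof. ∎

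### C. Uniform Costs

**Theorem 5.** Let all costs be 1 and let $\Delta=(n-\eta)/n$. A deterministic algorithm finds $S$ with
$$f(S)\ge\eta\quad\text{and}\quad|S|\le\Big\lceil\ln\frac{n\eta}{n-\eta}\Big\rceil|S_{opt}|+2$$
in time $\exp(\log^{O(1)}(N\Lambda/\Delta))$.

*Proof.* The greedy analysis follows [1], [4]. Take $\epsilon=\Delta/4$, and repeatedly add a node of largest marginal gain in $g$ until $g(S)\ge\eta+\epsilon$. By (1), the output is feasible.

Let $k=|S_{opt}|$. Since $g(S_{opt})\ge\eta-\epsilon$, after $i$ steps we have $\eta-\epsilon-g(S)\le\eta e^{-i/k}$. So $g(S)\ge\eta-\epsilon-\Delta$ after at most $\lceil k\ln(\eta/\Delta)\rceil$ steps.

Since $g(V)=n$, every step taken while $g(S)<\eta+\epsilon$ gains at least $(n-\eta-\epsilon)/n\ge\Delta-\epsilon$. Two such steps gain at least $2\Delta-2\epsilon=\Delta+2\epsilon$, which reaches the stopping value. ∎

The same lists serve influence maximization. By (1), running the greedy algorithm on $g$ for any number $k\ge1$ of steps gives a $(1-1/e-2\epsilon)$-approximation for budget $k$.

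### D. Theoretical Comparisons

*1) Comparing with the results of Goyal et al. [3].* Theorem 3 supplies the one-sided estimator that their analysis assumes. Theorem 4 comes within an additive $\xi$ of the ratio that they obtain from exact values of $f$.

*2) Comparing with the results of Han et al. [1].* Theorem 5 has the approximation bound of their algorithm $\mathsf{AAUC}$, and Theorem 4 matches the ratio that their algorithm $\mathsf{BCGC}$ approaches. Their algorithms are much faster and need no bound on $\Lambda$. However, they fail with probability $\delta$, and their running time grows with $\ln(1/\delta)$. Ours have no failure probability.

*3) Comparing with direct derandomization.* In the IC model, activation is a DNF formula with one term for each path. If the row sums of $P$ are at most a constant below 1, paths longer than $O(\log(n/\epsilon))$ can be ignored. Deterministic DNF counting [20] then already gives quasi-polynomial time. In the weighted cascade model there is no such cutoff, and the formula can have exponentially many terms of polynomial width. We know of no earlier deterministic algorithm that approximates weighted cascade influence within $1\pm\epsilon$ on all directed graphs in time $\exp(n^{o(1)})$.

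## V. Related Work

RR-sets were introduced by Borgs et al. [6] and extended to triggering models in [7]. Recent work makes influence maximization nearly linear in time for all budgets [10], [11], and gives a polynomial-time approximation scheme for two-terminal reliability [12]. All of these algorithms are randomized. Crawford et al. [9] analyze submodular cover with an approximate oracle, and they take the accuracy of the oracle as a hypothesis.

Exact deterministic computation is possible for the LT model on acyclic graphs [13], and for the IC model on graphs of bounded pathwidth or treewidth [14], [15]. On general graphs there are spectral, nonbacktracking and message-passing bounds [16]–[18], and many analytical approximations, surveyed in [19]. These do not achieve a prescribed accuracy on every weighted cascade network.

Several of our tools are standard:

- Coupling an epidemic with a branching process that contains surplus individuals is classical; see [22].
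- Last-exit decompositions come from the theory of random walks.
- Using a fresh pseudorandom seed in each round goes back to Ajtai and Wigderson [21].
- The Appendix combines the recursive method for generating trees by size [24] with generation of a trajectory by midpoints. The latter follows Lévy's construction of Brownian motion and is used for parallel sampling in [23].

Our new ingredient is $\mathsf{Explore}$ together with Theorem 2. It reduces a branching and coalescing search to $O(\ell)$ rounds of constant depth.

## VI. Conclusion

For explicit triggering models with quasi-polynomial walk weight, influence can be certified to inverse-polynomial accuracy in quasi-polynomial time. The logarithmic guarantees for MCSS then hold with certainty. This covers the weighted cascade model on every directed graph.

The exponent in our running time is large, and we have run no experiments. We have not settled whether polynomial time suffices for weighted cascade. Our bound also gives nothing useful when $\Lambda$ is exponential, as it can be in a general IC network.

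## References

[1] K. Han, Y. He, X. Xiao, S. Tang, J. Xu, and L. Huang, "Cost-effective seed selection in online social networks," arXiv:1711.10665, 2017.

[2] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," KDD, 2003.

[3] A. Goyal, F. Bonchi, L. V. S. Lakshmanan, and S. Venkatasubramanian, "On minimizing budget and time in influence propagation over social networks," *Social Network Analysis and Mining*, 2013.

[4] P. Zhang, W. Chen, X. Sun, Y. Wang, and J. Zhang, "Minimizing seed set selection with probabilistic coverage guarantee in a social network," KDD, 2014.

[5] W. Chen, C. Wang, and Y. Wang, "Scalable influence maximization for prevalent viral marketing in large-scale social networks," KDD, 2010.

[6] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier, "Maximizing social influence in nearly optimal time," SODA, 2014.

[7] Y. Tang, X. Xiao, and Y. Shi, "Influence maximization: Near-optimal time complexity meets practical efficiency," SIGMOD, 2014.

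[8] M. Braverman, "Polylogarithmic independence fools AC⁰ circuits," *J. ACM*, 2010.

[9] V. G. Crawford, A. Kuhnle, and M. T. Thai, "Submodular cost submodular cover with an approximate oracle," arXiv:1908.00653.

[10] Z. Zhang, "Budget-independent influence maximization in nearly linear time," arXiv:2609.23604.

[11] S. Seddighin, "Maximizing social influence in almost linear time," arXiv:2609.36236.

[12] W. Feng, Y. Fu, and H. Guo, "Approximating two-terminal network reliability," arXiv:2608.02523.

[13] W. Chen, Y. Yuan, and L. Zhang, "Scalable influence maximization in social networks under the linear threshold model," ICDM, 2010.

[14] K. Nakamura and M. Nishino, "Linear-time exact computation of influence spread on bounded-pathwidth graphs," arXiv:2604.13526.

[15] M. Požar, "Exact greedy influence maximization in linear time on bounded-treewidth graphs," arXiv:2609.19960.

[16] R. Lemonnier, K. Scaman, and N. Vayatis, "Tight bounds for influence in diffusion networks and application to bond percolation and epidemiology," arXiv:1407.4744.

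[17] E. Abbe, S. Kulkarni, and E. J. Lee, "Nonbacktracking bounds on the influence in independent cascade models," arXiv:1706.05295.

[18] A. Y. Lokhov and D. Saad, "Scalable influence estimation without sampling," arXiv:1912.12749.

[19] M. Požar and M. Krész, "Fast and scalable influence estimation in the independent cascade model: a unified framework," arXiv:2610.32502.

[20] M. Luby and B. Veličković, "On deterministic approximation of DNF," *Algorithmica*, 1996.

[21] M. Ajtai and A. Wigderson, "Deterministic simulation of probabilistic constant depth circuits," FOCS, 1985.

[22] F. Ball and P. Donnelly, "Strong approximations for epidemic models," *Stochastic Processes and their Applications*, 1995.

[23] N. Anari, N. Hu, A. Saberi, and A. Schild, "Sampling arborescences in parallel," ITCS, 2021.

[24] P. Flajolet, P. Zimmermann, and B. Van Cutsem, "A calculus for the random generation of labelled combinatorial structures," *Theoretical Computer Science*, 1994.

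## Appendix

*Proof of Fact 1.* Let $q=\theta_1-\min\{g(S),\theta_1\}$ be the current deficit. The function $\min\{g,\theta_1\}$ is submodular, so some node of $S^*$ has gain per unit cost at least $q/C(S^*)$. A chosen node of cost $c$ therefore lowers the deficit to at most $q(1-c/C(S^*))\le qe^{-c/C(S^*)}$.

The deficit stays nonnegative, so every chosen node costs at most $C(S^*)$. Before the last step the deficit exceeds $\theta_1-\theta_2$. Hence the earlier steps cost at most $C(S^*)\ln\frac{\theta_1}{\theta_1-\theta_2}$ in total. ∎

*Proof of Lemma 6.* We encode the forest as a binary tree and the tree as a Markov chain. We then generate the chain by midpoints.

**Step 1: a binary tree.** Grow a random tree $\mathcal T$ from the symbol $\langle1\rangle$. Each vertex independently follows the rule for its symbol.

- For $j\le n$, the symbol $\langle j\rangle$ has the child $\langle j+1\rangle$. If $j\in A$, it also has the child $\langle j,d(j)\rangle$.
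- For $t<n-1$, the symbol $\langle u,t\rangle$ has a single child, which is $\langle u,t,i,1\rangle$ with probability $\rho_{u,i}$.
- For $j\le n$, the symbol $\langle u,t,i,j\rangle$ has the child $\langle u,t,i,j+1\rangle$. If $j\notin K$, then with probability $p_{u,i,j}$ it also has the child $\langle j,t+1\rangle$.
- All other symbols are leaves.

There are $N^{O(1)}$ symbols. The vertices with symbols $\langle u,t\rangle$, under the ancestor relation of $\mathcal T$, form the free forest. Moreover, $|\mathcal T|\le(n+2)|F|+n+1$, so $\mathbb E|\mathcal T|\le5n^2\Lambda$.

Let $L=2^{O(\ell)}$ be the least power of two that is at least $5n^2\Lambda/\gamma$. Condition on $|\mathcal T|\le L$. By Markov's inequality, this changes the law by at most $\gamma$ in total variation.

**Step 2: a Markov chain.** For each symbol and each $s\le L$, compute the probability that the subtree of that symbol has exactly $s$ vertices. A recursion on $s$ does this exactly in time polynomial in $N$ and $L$.

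These probabilities give the conditional law of the size of the root. They also give the law of the symbols and sizes of a vertex's children, given its own symbol and size. Given these data, the subtrees of the children are independent.

Traverse $\mathcal T$ in preorder, visiting the smaller child first and breaking ties by a fixed rule. Use a stack of (symbol, size) pairs. Let $Y_0$ be a start state, and let $Y_1$ be the stack containing the root. Each later step pops the top pair, draws its children, and pushes them with the smaller one on top. An empty stack stays empty. Then $Y_0,\dots,Y_L$ is a Markov chain, and the top of $Y_s$ describes the $s$-th vertex in preorder.

Each entry below the top is the waiting sibling at an ancestor where the traversal entered the smaller child. The subtree size at least halves at each such ancestor. So the stack has height at most $1+\log_2L$, and the chain has at most $M=2^{O(\ell^2)}$ reachable states. Its transition matrix $Q$, and the powers of $Q$ up to $Q^L$, can be computed exactly in time $2^{O(\ell^2)}$.

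**Step 3: generation by midpoints.** Draw $Y_L$ from $Q^L(Y_0,\cdot)$. Recursively, for a dyadic interval $[s,s+2h]$ with known endpoints, draw $Y_{s+h}=y$ with probability
$$\frac{Q^h(Y_s,y)\,Q^h(y,Y_{s+2h})}{Q^{2h}(Y_s,Y_{s+2h})}.$$
By the Markov property, these $L$ draws generate the correct law.

Give each draw its own block of $b=\lceil\log_2(LM/\gamma)\rceil=O(\ell^2)$ bits. Read the block as a number in $[0,1)$ and invert the distribution function. This never selects an outcome of probability zero, so every input encodes a valid forest. Each draw has total variation error at most $M2^{-b}$, and the total error is at most $\gamma$.

Use $n$ further bits for $W$, so that $r=Lb+n$. Let $G_\sigma$ apply steps 2–5 of $\mathsf{Explore}$ to the resulting pair $(F,W)$. This proves the running time and property 1.

The value $Y_s$ depends only on the block for $Y_L$ and the blocks of the dyadic intervals that contain $s$ in their interior. These form a fixed set of at most $(1+\log_2L)b=O(\ell^3)$ bits.

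**Step 4: the circuits.** Refer to vertices by their preorder positions. The vertex at position $s$, of size $m$, is an ancestor of the vertex at position $s'$ exactly when $s\le s'<s+m$. A particle is the parent of another exactly when it is an ancestor and its time is smaller by one.

Thus being a particle, having a given label or time, and the relations $\mathrm{anc}$, $\mathrm{parent}$ and $\mathrm{blocks}$ each depend on at most two of the values $Y_s$. Each is a function of $O(\ell^3)$ bits and has a DNF of size $2^{O(\ell^3)}$. With $x,y,z$ ranging over the positions of particles,
$$
\begin{aligned}
\mathrm{unclean}(z)&\iff\exists x,y:\ \mathrm{anc}(x,z)\wedge\mathrm{blocks}(y,x),\\
z\in X&\iff\mathrm{unclean}(z)\wedge\exists x:\ \mathrm{parent}(x,z)\wedge\neg\,\mathrm{unclean}(x),\\
\mathrm{frozen}(z)&\iff z\in X\wedge\exists u\in V:\ \mathrm{lab}(z)=u\wedge u\in W,\\
z\in H&\iff\neg\exists x\ne z:\ \mathrm{anc}(x,z)\wedge\mathrm{frozen}(x),\\
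z\in D&\iff z\in H\wedge\neg\,\mathrm{frozen}(z)\wedge\neg\exists x,y:\ \mathrm{anc}(x,z)\wedge y\in H\wedge\mathrm{blocks}(y,x).
\end{aligned}
$$

Now $u\in K'$ holds exactly when $u\in K$ or some child of $D$ has label $u$. Likewise, $u\in A'$ and $d'(u)=t$ hold exactly when no particle of $D$ has label $u$, some child of $D$ has label $u$ and time $t$, and no such child has a later time.

These formulas have a constant number of quantifier levels, each ranging over at most $L$ values. They give circuits of constant depth and size $2^{O(\ell^3)}$, which proves property 2. ∎
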